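# SHARP SENSITIVITY EXPONENTS FOR A CLASS OF SEMILINEAR BANG-BANG PROBLEMS WITH MULTIPLE ZEROS OF THE SWITCHING FUNCTION

Claude

*Autonomous unpublished manuscript*

For semilinear control systems with a quadratic terminal cost, Lipschitz stability of bang-bang solutions is known when the Hamiltonian has a positive semi-definite state Hessian and the switching function has only simple zeros. We investigate how far the last condition can be relaxed. Zeros of order up to $\kappa$ are admitted, and all data depend smoothly on parameters. We keep the Hessian condition and add a structural condition, which every linear system satisfies, and a rank condition at the multiple zeros, see Section 2. Both are void for $\kappa=1$. The control is then Hölder continuous in $L_1$ with exponent $1/\lceil\kappa/2\rceil$, in place of the familiar $1/\kappa$. For $\kappa\ge2$, continuous branches of switching points have exponent $1/(\kappa-1)$ (Theorem 1). Matching lower bounds are constructed for every linear problem whose highest zero order is $\kappa\ge2$; the bound for switching points requires that $\kappa$ be even or that this zero be an endpoint (Theorem 2). For controllable autonomous single-input linear systems of dimension $n\ge3$ with real spectrum and unreachable target, the exact worst-case exponents are $1/\lfloor n/2\rfloor$ and $1/(n-2)$.

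**Keywords:** stability in optimal control, bang-bang control, multiple zeros, Hölder continuity, switching points, lower bounds

## 1. Introduction

The sensitivity theory of bang-bang controls rests mainly on the *strict bang-bang property*, which requires all zeros of the switching function to be simple. Together with a second-order condition, it gives strong local optimality (Agrachev *et al.*, 2002) and differentiability of the switching points with respect to parameters (Felgenhauer, 2003; Kim and Maurer, 2003). For semilinear systems with the cost $\frac12\|x(T)-b\|^2$, Felgenhauer (2004, Lemma 2, Theorem 1) showed that the second-order condition follows from $\nabla_x^2H\succeq0$. These results stop at parameter values where interior switching points are created or merge, since a multiple zero occurs there.

For linear systems and zeros of order at most $\kappa$, Quincampoix and Veliov (2013) proved $L_1$ estimates for the control with Hölder exponent $1/\kappa$. This exponent also governs the linear-quadratic results of Seydenschwanz (2015) and Preininger *et al.* (2019). For nonlinear affine problems, subregularity is obtained from growth hypotheses (Osmolovskii and Veliov, 2020; Domínguez Corella and Veliov, 2022). These papers treat more general costs or rougher perturbations than we do.

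If the system is linear and only the target $b$ moves, a standard energy argument gives the exponent $2/(\kappa+1)$, cf. the noise estimates of Wachsmuth and Wachsmuth (2011). For perturbed dynamics, the same argument returns $1/\kappa$.

We show that, under the assumptions of Section 2 and $\nabla_x^2H\succeq0$, the correct exponent for smooth perturbations of *all* data is $1/\lceil\kappa/2\rceil$. The estimate compares any two nearby parameters. For even $\kappa$, it improves on the energy argument even if only the target moves. Individual switching points can be less stable than the control, because a very short bang arc can travel far at little cost. The lower bounds also decide, for linear problems with zeros of finite order, exactly when Lipschitz stability in $L_1$ holds (Corollary 1).

Section 2 states the assumptions. Section 3 contains two inequalities for polynomials and sign functions. Section 4 proves the stability theorem, and Section 5 constructs the perturbations showing that its exponents cannot be raised.

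## 2. Problem and Regularity Conditions

Consider the problem

$$\min\ J_h(u)=\tfrac12\|x(T)-b(h)\|^2 \tag{1}$$

subject to

$$\dot x=f(t,x,h)+B(t,h)u,\qquad x(0)=a(h),\qquad |u_j|\le1,\quad j=1,\dots,m. \tag{2}$$

Here $x(t)\in\mathbb R^n$, the parameter $h$ varies near the origin of a finite-dimensional space, and all data are of class $C^\infty$. We call the problem *linear* if $f=A(t,h)x$. Let $H=p^Tf+p^TBu$. With every admissible pair $(x,u)$ we associate the adjoint and switching functions

$$\dot p=-\nabla_xf^{\,T}p,\qquad p(T)=x(T)-b(h),\qquad \sigma=B^Tp. \tag{3}$$

The pair is an *extremal* if $u_j=-\operatorname{sign}\sigma_j$ almost everywhere on $\{\sigma_j\ne0\}$, for each $j$. We fix an extremal $(x^0,u^0)$ at $h=0$, with the associated $p^0,\sigma^0$, and an integer $\kappa\ge1$. Put

$$k=\lfloor\kappa/2\rfloor .$$

Define columnwise the Lie brackets $B^{[0]}=B$ and

$$B^{[l+1]}=[\partial_t+f,\,B^{[l]}]=\partial_tB^{[l]}+(\nabla_xB^{[l]})f-\nabla_xf\,B^{[l]}.$$

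**Assumption 1.** (semilinearity of depth $k$)
For all $h$, the matrices $B^{[0]},\dots,B^{[k]}$ do not depend on $x$.

This is no restriction if $\kappa=1$ or if the problem is linear. It also holds for the equation $y^{(n)}=g(t,y,\dots,y^{(n-1-k)},h)+u$ with arbitrary smooth $g$ and $n>k$.

The assumption has two consequences. First, for $l<k$ the matrix

$$\nabla_xf\,B^{[l]}=\partial_tB^{[l]}-B^{[l+1]} \tag{4}$$

is independent of $x$. Hence all Hessians $\nabla_x^2f_i(t,x,h)$ annihilate the space $N(t,h)$ spanned by the columns of $B^{[l]}$, $l<k$.

Second, $[B_i^{[l]},B_j^{[l']}]=0$ for $l+l'\le2k$. This follows by induction on $l+l'$. If the brackets vanish for one value of the sum, the Jacobi identity shows that, for fixed $i,j$, those for the next value agree up to sign, and one of them has $l,l'\le k$. Thus the control does not appear in the first $2k+1$ derivatives of $\sigma$. For every admissible pair, $\sigma\in C^{2k+1}\subset C^\kappa$ and

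$$\sigma^{(l)}=(B^{[l]})^Tp,\qquad 0\le l\le2k+1. \tag{5}$$

**Assumption 2.** (zeros of finite order)
Every zero of every component of $\sigma^0$ in $[0,T]$ has order at most $\kappa$.

There are then finitely many zeros. We enumerate them so that $t_s$ is a zero of $\sigma^0_{j_s}$ of order $\kappa_s$, and we put $k_s=\lfloor\kappa_s/2\rfloor$. Endpoint zeros and simultaneous zeros of different components are allowed. A zero is called *multiple* if $\kappa_s\ge2$.

Let $\Psi$ be a fundamental matrix of $\dot\Psi=\nabla_xf(t,x^0,0)\Psi$, and let $\gamma_j$ be the columns of

$$\gamma(t)=\Psi(T)\Psi(t)^{-1}B(t,0).$$

Then $\sigma^0=\gamma^Tp^0(T)$. By (4), $\gamma^{(l)}=\Psi(T)\Psi^{-1}B^{[l]}$ for $l\le k$.

**Assumption 3.** (rank condition)
The vectors $\gamma_{j_s}^{(l)}(t_s)$, taken over all $s$ and $0\le l<k_s$, are linearly independent.

Simple zeros contribute no vector, and double and triple zeros contribute one each.

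Some condition of this kind is needed to improve on $1/\kappa$. For $\dot x=(t^\kappa-h)u$ with $\kappa\ge2$, $T=1$, $a=0$ and $b=-2$, we have $\gamma(0)=0$. The optimal controls satisfy $\|u^h-u^0\|_1=2h^{1/\kappa}$ for small $h>0$.

## 3. Estimates near a Multiple Zero

Let $I$ be a compact interval of length at most one. Let $\omega:I\to[0,1]$ be measurable, with $r=\int\omega>0$. All integrals in this section are over $I$ unless indicated otherwise. Define

$$M_d=\min\Big\{\int|\pi|\,\omega\,\mathrm dt:\ \pi\text{ a monic real polynomial of degree }d\Big\},$$

and let $\pi_d$ be a minimizer.

We first recall some classical facts of $L_1$ approximation (cf. Krein and Nudelman, 1977). The first variation gives

$$\int P\,\operatorname{sign}(\pi_d)\,\omega\,\mathrm dt=0\qquad\text{for }\deg P<d. \tag{6}$$

Hence $\pi_d$ has $d$ simple zeros in $I$, since otherwise $P$ could be given the same signs as $\pi_d$ on $I$. If $\varphi\in W^d_\infty(I)$ vanishes at these zeros, the interpolation remainder formula yields

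$$\int|\varphi|\,\omega\,\mathrm dt\le\|\varphi^{(d)}\|_\infty M_d. \tag{7}$$

If instead $\varphi\in C^d(I)$ and $|\varphi^{(d)}|\ge1$, then

$$M_d\le d!\int|\varphi|\,\omega\,\mathrm dt. \tag{8}$$

Indeed, write $\varphi=P+g\pi_d$, where $P$ interpolates $\varphi$ at the zeros of $\pi_d$. The divided difference $g$ has constant sign and satisfies $|g|\ge1/d!$. Multiplying by $\operatorname{sign}(\pi_d)\omega$ and using (6) gives (8).

In the next two lemmas, $c$ depends only on the degrees.

**Lemma 1.** *For every $d\ge0$,*

$$M_{d+1}\le M_d,\qquad rM_d\le cM_{d+1},\qquad M_d^2\le cM_{2d+1}.$$

*Proof.* For the first inequality, multiply $\pi_d$ by $t-z$ with $z\in I$.

For the second, put $\delta=r/(4(d+1))$. The points at distance at least $\delta$ from all zeros of $\pi_{d+1}$ have $\omega$-measure at least $r/2$. They therefore contain a set $E$ of $\omega$-measure at least $2\delta$ on which one fixed zero $z$ is a nearest zero. Let $P=\pi_{d+1}/(t-z)$. For $|t-z|<\delta$, $t'\in E$ and any zero $z'$ of $P$,

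$$|t-z'|\le\delta+|z-t'|+|t'-z'|\le3|t'-z'|.$$

Consequently,

$$\int_{|t-z|<\delta}|P|\,\omega\le2\delta\,3^d\inf_E|P|\le3^d\int_E|P|\,\omega .$$

Where $|t-z|\ge\delta$, and in particular on $E$, we have $|P|\le|\pi_{d+1}|/\delta$. Thus $M_d\le(1+3^d)M_{d+1}/\delta$.

For the third inequality, let $z_0<\dots<z_{2d}$ be the zeros of $\pi_{2d+1}$. Write $\pi_{2d+1}=PQ$ with monic factors, where $P$ has the zeros of odd index and $Q$ those of even index. By interlacing,

$$\frac{P(t)}{Q(t)}=\sum_{i=0}^d\frac{\alpha_i}{t-z_{2i}},\qquad \alpha_i>0,\quad\sum_i\alpha_i=1.$$

For $y>0$, the set $\{|Q|\le y\}\subset\mathbb R$ consists of at most $d+1$ intervals. The zeros of $Q$ cut any such interval $\Delta$ into at most $d+2$ pieces. On the middle third of the longest piece, the last formula gives $|P|\le3(d+2)y/|\Delta|$. Rescaling and using the equivalence of norms on polynomials of degree $d$, we get $|P|\le cy/|\Delta|$ on all of $\Delta$. Therefore

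$$M_d\le\int|P|\,\omega\le cy+y^{-1}M_{2d+1}.$$

Take $y=M_{2d+1}^{1/2}$. ■

The next lemma is responsible for the gain at zeros of even order. It says that a change of the control must be visible either in its first moments or in a derivative of the change of the switching function.

**Lemma 2.** *Let $0\le d\le\nu$, let $\varphi\in C^\nu(I)$ satisfy $|\varphi^{(\nu)}|\ge1$, and let $q\in C^d(I)$. Put*

$$v=\tfrac12\big(\operatorname{sign}(\varphi+q)-\operatorname{sign}\varphi\big),\qquad r=\|v\|_1,$$

$$\mu=\sup\Big\{\Big|\int Pv\,\mathrm dt\Big|:\ \deg P<d,\ \max_I|P|\le1\Big\}.$$

*If $r>0$, then either $r^{\nu-d}\le c\|q^{(d)}\|_\infty$, or $d\ge1$ and $r^d\le c\mu$.*

*Proof.* Take $\omega=|v|$. Wherever $v\ne0$, we have $|q|\ge|\varphi|$ and $qv=|q|\omega$. By (8) and Lemma 1,

$$R:=\int qv=\int|q|\,\omega\ge M_\nu/\nu!\ge c^{-1}r^{\nu-d}M_d .$$

Let $P$ interpolate $q$ at the zeros of $\pi_d$, with $P=0$ if $d=0$. By (7),

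$$D:=\int|q-P|\,\omega\le\|q^{(d)}\|_\infty M_d.$$

If $D\ge R/3$, the first alternative follows. Otherwise $P\ne0$, so $d\ge1$, and

$$\int Pv\ge\tfrac23R\ge\tfrac12\int|P|\,\omega.$$

The Remez inequality states that $\max_I|P|\le(4|I|/|E|)^{d-1}\sup_E|P|$ for $E\subset I$ of positive measure. It shows that $|P|\ge(r/8)^{d-1}\max_I|P|$ outside a set of measure at most $r/2$. Hence

$$\int|P|\,\omega\ge\frac r2\Big(\frac r8\Big)^{d-1}\max_I|P|,$$

which gives the second alternative. ■

## 4. Sensitivity Result

From now on, $c$ denotes constants depending on the family of problems and on the reference extremal. An admissible pair at the parameter $h$ is called *$\varepsilon$-close* if $|h|\le\varepsilon$ and $\|x-x^0\|_\infty\le\varepsilon$. By (3) and (5), it then satisfies

$$\|p-p^0\|_\infty+\|\sigma-\sigma^0\|_{C^\kappa}\le c\varepsilon.$$

Choose short closed intervals $I_s$, of length at most one, which are neighborhoods of $t_s$ relative to $[0,T]$. Intervals belonging to the same component are taken disjoint. There is a $c_0>0$ such that, for small $\varepsilon$, every $\varepsilon$-close pair satisfies

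$$|\sigma_{j_s}^{(\kappa_s)}|\ge c_0\ \text{ on }I_s,\qquad |\sigma_j|\ge c_0\ \text{ outside }\bigcup_{s:\,j_s=j}I_s. \tag{9}$$

We will use the norm

$$\|v\|_{-k}=\sup\Big\{\int_0^T\varphi^Tv\,\mathrm dt:\ \|\varphi\|_{W^k_\infty}\le1\Big\}.$$

For $k=0$ it is equivalent to the $L_1$ norm, in which quadratic growth at strict bang-bang controls is well known (Felgenhauer, 2003).

**Lemma 3.** *Let Assumptions 1–3 hold, and let $\nabla_x^2H\succeq0$ along the reference extremal. Then, for small $\varepsilon$, the following is true. If $(x,u)$ is an $\varepsilon$-close extremal, $(\tilde x,\tilde u)$ is an $\varepsilon$-close admissible pair at the same $h$, and $v=\tilde u-u$, then*

$$\|\tilde x(T)-x(T)\|+\|\tilde p-p\|_\infty\le c\|v\|_{-k}, \tag{10}$$

$$\|v\|_{-k}^2\le c\big(J_h(\tilde u)-J_h(u)\big). \tag{11}$$

*Proof.* All constants below are independent of small $\varepsilon$. The difference $\xi=\tilde x-x$ solves

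$$\dot\xi=\bar A\xi+Bv,\qquad \xi(0)=0,\qquad \bar A=\int_0^1\nabla_xf(t,x+\theta\xi,h)\,\mathrm d\theta.$$

For every solution of $\dot\psi=-\bar A^T\psi$ we obtain, using (4) for the second identity,

$$\psi(t)^T\xi(t)=\int_0^t(B^T\psi)^Tv\,\mathrm d\tau,\qquad (B^T\psi)^{(l)}=(B^{[l]})^T\psi\quad(l\le k). \tag{12}$$

Taking $t=T$ gives $\|\xi(T)\|\le c\|v\|_{-k}$.

If $\psi(t)\perp N(t,h)$, then the restriction of $B^T\psi$ to $[0,t]$, extended by zero, belongs to $W_\infty^k$ and has norm at most $c\|\psi(t)\|$. Thus the component $\xi^\perp(t)$ of $\xi(t)$ orthogonal to $N(t,h)$ satisfies

$$\|\xi^\perp(t)\|\le c\|v\|_{-k},\qquad 0\le t\le T. \tag{13}$$

The Hessians of $f$ annihilate $N(t,h)$, so $\nabla_xf(t,\tilde x,h)-\nabla_xf(t,x,h)=O(\|\xi^\perp\|)$. Gronwall's lemma applied to (3) now proves (10).

To prove (11), put

$$R=\int_0^T\sigma^Tv\,\mathrm dt=\sum_j\int_0^T|\sigma_j|\,|v_j|\,\mathrm dt.$$

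On $I_s$, use the weight $\omega=|v_{j_s}|/2$, and call the zeros of the corresponding $\pi_{k_s}$ the *nodes*. If the weight vanishes almost everywhere, take any $k_s$ distinct nodes and set all $M_d=0$. Since $\kappa_s\le2k_s+1$, Lemma 1, (8) and (9) give

$$M_{k_s}^2\le cM_{2k_s+1}\le cM_{\kappa_s}\le cR. \tag{14}$$

Let $\|\varphi\|_{W^k_\infty}\le1$. We choose $\psi$ so that, for every $s$, the $j_s$-th components of $B^T\psi$ and $\varphi$ agree at the nodes in $I_s$.

To see that this is possible, write the conditions in terms of divided differences of orders $l<k_s$. They form a linear system for $\psi(T)$ with bounded right-hand side. A divided difference of order $l$ is an average of the $l$-th derivative, divided by $l!$. By (12), the rows of the system are therefore arbitrarily close to $\gamma_{j_s}^{(l)}(t_s)^T/l!$ if the $I_s$ are short and $\varepsilon$ is small. Assumption 3 provides a solution with $\|\psi(T)\|\le c$.

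Now

$$\int_0^T\varphi^Tv\,\mathrm dt=\psi(T)^T\xi(T)+\int_0^T(\varphi-B^T\psi)^Tv\,\mathrm dt .$$

By (7) and (14), the component $j_s$ on $I_s$ contributes at most $c\sqrt R$ to the last integral. By (9), the remaining parts contribute at most $cR$, which is at most $c\sqrt R$ because $R$ is bounded. Consequently,

$$\|v\|_{-k}^2\le c\big(\|\xi(T)\|^2+R\big). \tag{15}$$

Finally, integrating the derivative of $p^T\xi$ gives

$$J_h(\tilde u)-J_h(u)=\tfrac12\|\xi(T)\|^2+R+\int_0^T\!\!\int_0^1(1-\theta)\,\xi^T\nabla_x^2H\,\xi\;\mathrm d\theta\,\mathrm dt,$$

with the Hessian evaluated at $(t,x+\theta\xi,p,h)$. This Hessian annihilates $N(t,h)$, and its eigenvalues are at least $-c\varepsilon$. By (13), the double integral is at least $-c\varepsilon\|v\|_{-k}^2$. For small $\varepsilon$, (15) yields (11). ■

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\nabla_x^2H\succeq0$ along the reference extremal. Then there are $\varepsilon,c>0$ and a neighborhood $\mathcal H$ of $0$ with the following properties.*

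*(a) For each $h\in\mathcal H$, there is exactly one $\varepsilon$-close extremal $(x^h,u^h)$. It is bang-bang and provides a strict strong local minimum.*

*(b) For $h,h'\in\mathcal H$,*

$$\|x^h(T)-x^{h'}(T)\|+\|p^h-p^{h'}\|_\infty\le c\,|h-h'|.$$

*(c) For $h,h'\in\mathcal H$,*

$$\|u^h-u^{h'}\|_1+\|x^h-x^{h'}\|_\infty\le c\,|h-h'|^{1/\lceil\kappa/2\rceil}.$$

*(d) Let $\kappa\ge2$. If $\mathcal C\subset\mathcal H$ is connected and $\tau:\mathcal C\to[0,T]$ is continuous with $\sigma_j^h(\tau(h))=0$ for some fixed $j$, then*

$$\sup_{\mathcal C}\tau-\inf_{\mathcal C}\tau\le c\,(\operatorname{diam}\mathcal C)^{1/(\kappa-1)}.$$

*Proof.* (a) For small $h$, the set of $\varepsilon$-close admissible pairs is nonempty. It is compact with respect to uniform convergence of states and weak\* convergence of controls, so $J_h$ has a minimizer $(x^h,u^h)$ on it.

Since $J_h(u^h)\le J_h(u^0)$, every limit as $h\to0$ minimizes $J_0$ on the corresponding set. By (11), the limit is $(x^0,u^0)$. Hence the restriction on the state is inactive for small $h$, and $(x^h,u^h)$ is an extremal by the maximum principle. Uniqueness and strict minimality follow from (11).

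By (9) and Rolle's theorem, $\sigma^h_{j_s}$ has at most $\kappa_s$ zeros in $I_s$, and they tend to $t_s$. There are no other zeros. Thus $u^h$ is bang-bang, and $u^h\to u^0$ in $L_1$.

(b) We use the usual passage from growth to stability (cf. Bonnans and Shapiro, 2000). Put $\eta=|h-h'|$, $v=u^{h'}-u^h$ and $u_\theta=u^h+\theta v$ for $0\le\theta\le1$. If $\mathcal H$ is small, each $u_\theta$ generates an $\varepsilon$-close pair at both parameters. With the switching function of that pair,

$$\frac{\mathrm d}{\mathrm d\theta}J_h(u_\theta)=\int_0^T\sigma[u_\theta,h]^Tv\,\mathrm dt.$$

For a fixed control, the state and the adjoint are Lipschitz continuous in $h$, with a uniform constant. Hence (5) gives $\|\sigma[u_\theta,h]-\sigma[u_\theta,h']\|_{C^k}\le c\eta$. By (11) and the optimality of $u^{h'}$,

$$\|v\|_{-k}^2\le c\big[J_h(u^{h'})-J_h(u^h)-J_{h'}(u^{h'})+J_{h'}(u^h)\big]\le c\eta\|v\|_{-k}.$$

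Together with (10) and the Lipschitz dependence on $h$ for the fixed control $u^{h'}$, this proves (b). Since $B^{[0]},\dots,B^{[k]}$ are independent of the state, (5) also gives

$$\|v\|_{-k}+\|\sigma^h-\sigma^{h'}\|_{C^k}\le c\eta. \tag{16}$$

(c) Apply Lemma 2 on $I_s$, with

$$\nu=\kappa_s,\quad d=k_s,\quad \varphi=\sigma^h_{j_s}/c_0,\quad q=(\sigma^{h'}_{j_s}-\sigma^h_{j_s})/c_0.$$

Fix a smooth cut-off function on $[0,T]$ which is supported in $I_s$ and equals one near $t_s$. For small $\mathcal H$, it equals one wherever $v_{j_s}\ne0$ in $I_s$. Multiplying the test polynomials by this function shows that $\mu\le c\|v\|_{-k}$.

By (16), both alternatives of Lemma 2 imply

$$\|v_{j_s}\|_{L_1(I_s)}^{\lceil\kappa_s/2\rceil}\le c\eta.$$

Summing over $s$ gives the control estimate. Gronwall's lemma gives the state estimate.

(d) Put $\eta=\operatorname{diam}\mathcal C$. The range of $\tau$ is an interval $\Delta$ in some $I_s$ with $j_s=j$. Let $r>0$ be its length. If $\kappa_s=1$, then $r\le c\eta$ by (9) and (16).

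Let $\kappa_s\ge2$, fix $h_1\in\mathcal C$, and set $\varphi=\dot\sigma_j^{h_1}$. Apply (8) and Lemma 1 to the indicator function of $E=\{t\in I_s:|\varphi(t)|\le y\}$. This gives $|E|^{\kappa_s-1}\le cy$. By Rolle's theorem, $E$ has a bounded number of components. Choosing $y$ so that $|E|\le r/2$, we find a closed interval $\Delta'\subset\Delta$ with

$$|\Delta'|\ge r/c,\qquad |\varphi|\ge r^{\kappa-1}/c\ \text{ on }\Delta'.$$

Since $k\ge1$, (16) leaves two possibilities. Either $r^{\kappa-1}\le c\eta$, or all $\sigma_j^h$, $h\in\mathcal C$, are strictly monotone on $\Delta'$ in the same direction.

In the second case, choose $h,h'\in\mathcal C$ for which $\tau(h)$ and $\tau(h')$ are the endpoints of $\Delta'$. Then $u_j^h=-u_j^{h'}$ inside $\Delta'$, and (c) gives $r^{\lceil\kappa/2\rceil}\le c\eta$. As $\lceil\kappa/2\rceil\le\kappa-1$ and $r\le1$, the assertion follows. ■

## 5. Lower Bounds

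We now show that the exponent in Theorem 1(c) is a barrier for every linear problem with a zero of order $\kappa$. Assumption 3 is not imposed here.

**Theorem 2.** *Let the reference problem be linear and satisfy Assumption 2, and let $\kappa\ge2$ be the highest order of a zero. There is a smooth family of linear problems through it, in which only $B$ and $b$ vary, such that the following holds for all small $r>0$. All parameters named tend to $0$ with $r$, and their optimal controls are unique.*

*(a) There are $h,h'$ with*

$$\|u^h-u^{h'}\|_1\ge r/c,\qquad |h-h'|\le c\,r^{\lceil\kappa/2\rceil}.$$

*(b) Suppose that $\kappa$ is even, or that a zero of order $\kappa$ lies at $0$ or $T$. Then there is a continuous path of parameters, of diameter at most $c\,r^{\kappa-1}$, along which a switching point moves continuously over a distance at least $r/c$.*

*(c) Suppose that $\kappa=2k$ and that the vectors $\gamma_{j_s}^{(l)}(t_s)$ with $\kappa_s=\kappa$, $l<k$, are linearly dependent. Then (a) holds with $|h-h'|\le c\,r^{k+1}$.*

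*If the vectors $\gamma_{j_s}^{(l)}(t_s)$ with $\kappa_s\ge2$, $l<\kappa_s$, are linearly independent, then (a) and (b) hold for the family in which only $b$ varies.*

*Proof. The family.* Let $y=(y_s)$ range over tuples of polynomials with $\deg y_s<\kappa_s$, indexed by the multiple zeros. By Hermite interpolation, there are smooth functions $e_y:[0,T]\to\mathbb R^m$, linear in $y$, whose $j_s$-th component has the Taylor polynomial $y_s$ of order $\kappa_s-1$ at $t_s$. For small $y$, put

$$u_y=-\operatorname{sign}(\sigma^0+e_y).$$

Each component of $\sigma^0+e_y$ has finitely many zeros, and $y\mapsto u_y$ is continuous in $L_1$.

Since $p^0$ does not vanish, we may define, for $h=(y,\beta)$,

$$B(t,h)=B(t,0)+\frac{p^0(t)\,e_y(t)^T}{\|p^0(t)\|^2},\qquad b(h)=b(0)+\beta.$$

Let $x_y$ be the state generated by $u_y$ with this input matrix, and put $h(y)=(y,\,x_y(T)-x^0(T))$. At $h(y)$, the pair $(x_y,u_y)$ has the adjoint $p^0$ and the switching function $\sigma^0+e_y$. It is therefore an extremal. The problem is convex and the switching function has finitely many zeros, so $u_y$ is the unique optimal control.

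Under the last hypothesis of the theorem, we can instead take $e_y=\gamma^Tw_y$ with $w_y$ linear in $y$. We then leave $B$ unchanged and shift the target by $h(y)=x_y(T)-x^0(T)-w_y$. The terminal adjoint is $p^0(T)+w_y$, and the switching function is again $\sigma^0+e_y$.

In both constructions, $h(0)=0$ and

$$|h(y)-h(y')|\le c\,|y-y'|+c\,\Big\|\int_0^T\gamma\,(u_y-u_{y'})\,\mathrm dt\Big\|. \tag{17}$$

Each simple zero contributes at most $c|y-y'|$ to $\|u_y-u_{y'}\|_1$. At a multiple zero with $y_s=0$, Taylor's formula shows that the $j_s$-th components of $u_y$ and $u^0$ agree on $I_s$.

*Proof of (a) and (c).* For (a), let $S$ consist of one index with $\kappa_s=\kappa$, and put $d=k$. For (c), let $S$ consist of all such indices, and put $d=k-1$. In both cases, the space

$$V=\operatorname{span}\{\gamma_{j_s}^{(l)}(t_s):\ s\in S,\ l<k\}$$

has dimension less than $|S|(d+1)$.

For $s\in S$, write $\sigma^0_{j_s}(t)=\alpha_s(t-t_s)^\kappa+O(|t-t_s|^{\kappa+1})$. Fix a monic polynomial $\Pi_s$ of degree $\kappa$ with $\kappa$ simple zeros in $(0,1)$, or in $(-1,0)$ if $t_s=T$.

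Let $\lambda=(\lambda_s)_{s\in S}$ range over a sphere about the origin in the space of tuples of polynomials of degree at most $d$. Its radius is fixed and so small that each $\Pi_s+\lambda_s$ still has $\kappa$ simple zeros in the same interval. Define $y(\lambda)$ by

$$y_s(t)=\alpha_s\Big[r^\kappa(\Pi_s+\lambda_s)\Big(\frac{t-t_s}{r}\Big)-(t-t_s)^\kappa\Big],\qquad s\in S,$$

and $y_s=0$ otherwise. Then

$$|y(\lambda)|\le cr,\qquad |y(\lambda)-y(-\lambda)|\le c\,r^{\kappa-d}.$$

As $r\to0$,

$$r^{-\kappa}(\sigma^0+e_{y(\lambda)})_{j_s}(t_s+r\zeta)\longrightarrow\alpha_s(\Pi_s+\lambda_s)(\zeta),$$

uniformly in $\lambda$ and in $\zeta$ on the chosen interval. Hence this component has $\kappa$ zeros within distance $r$ of $t_s$, whose rescaled positions converge uniformly to the zeros of $\Pi_s+\lambda_s$. By Rolle's theorem, they are simple and there are no others in $I_s$.

For each $\lambda$, the zero sets of $\Pi_s+\lambda_s$ and $\Pi_s-\lambda_s$ differ for some $s$. Compactness of the sphere therefore gives

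$$\|u_{y(\lambda)}-u_{y(-\lambda)}\|_1\ge r/c\qquad\text{for all }\lambda.$$

We select $\lambda$ by the antipodal argument familiar from the theory of widths (Pinkus, 1985). The map

$$G(\lambda)=\sum_{s\in S}\sum_{l<k}\frac{\gamma_{j_s}^{(l)}(t_s)}{l!}\int_{I_s}(t-t_s)^l\,(u_{y(\lambda)})_{j_s}\,\mathrm dt$$

is continuous with values in $V$, and $\dim V$ does not exceed the dimension of the sphere. By the Borsuk–Ulam theorem, $G(\lambda)=G(-\lambda)$ for some $\lambda$.

For this $\lambda$, expand $\gamma_{j_s}$ about $t_s$, $s\in S$, in the integral in (17). The terms of degree below $k$ cancel, and the remainders contribute $O(r^{k+1})$. The other zeros contribute $O(r^{\kappa-d})$. Thus

$$|h(y(\lambda))-h(y(-\lambda))|\le c\,(r^{\kappa-d}+r^{k+1}).$$

In case (a), the smaller exponent is $\kappa-k=\lceil\kappa/2\rceil$. In case (c), both exponents equal $k+1$.

*Proof of (b).* Let $t_s$ be a zero of order $\kappa$, chosen at an endpoint if $\kappa$ is odd. Let $e_0$ and $e_1$ be the $j_s$-th components of $e_y$ for $y_s=1$ and $y_s=t-t_s$, respectively, with all other entries of $y$ zero.

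After shortening $I_s$, we have $e_0>0$ there, and $\zeta=e_1/e_0$ is an increasing smooth coordinate vanishing at $t_s$. In this coordinate, the function $F=\sigma^0_{j_s}/e_0$ satisfies

$$F(\zeta)=\alpha_s\zeta^\kappa(1+O(\zeta)),\qquad F''(\zeta)=\kappa(\kappa-1)\alpha_s\zeta^{\kappa-2}(1+O(\zeta)).$$

By the hypothesis of (b), $F$ and $F''$ have one and the same sign on $I_s\setminus\{t_s\}$.

Let $\rho\in[r,2r]$, or $\rho\in[-2r,-r]$ if $t_s=T$. Let $\beta_0+\beta_1\zeta$ be the affine function agreeing with $F$ at $\rho$ and at $\rho+r^\kappa$. Its coefficients are $O(r^{\kappa-1})$. Take $y_s=-\beta_0-\beta_1(t-t_s)$ and all other entries zero. Then, on $I_s$,

$$(\sigma^0+e_y)_{j_s}=e_0\,\big(F(\zeta)-\beta_0-\beta_1\zeta\big).$$

By strict convexity or concavity, this function has the sign opposite to that of $\sigma^0_{j_s}$ precisely for $\rho<\zeta<\rho+r^\kappa$. Hence $\|u_y-u^0\|_1\le c\,r^{\kappa-1}$, and (17) gives $|h(y)|\le c\,r^{\kappa-1}$.

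As $\rho$ runs through its interval, $h(y)$ varies continuously. The switching point $\zeta=\rho$ moves over a distance at least $r/c$. ■

The two theorems together give the exact range of Lipschitz stability for linear problems.

**Corollary 1.** *Let the reference problem be linear, and let all zeros of the components of $\sigma^0$ have finite order. The following are equivalent:*

*(i) For every smooth family of linear problems through it, the optimal control is Lipschitz continuous in $L_1$ on a neighborhood of $h=0$.*

*(ii) All zeros are simple or double, and the vectors $\gamma_{j_s}(t_s)$ at the double zeros are linearly independent.*

*Proof.* Under (ii), Theorem 1 applies with $\kappa=2$, and its extremals are globally optimal by convexity. If (ii) fails, Theorem 2(a) or (c) excludes every exponent greater than $1/2$. ■

For one classical class of systems, no assumption on the switching function is needed.

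**Corollary 2.** *Let the reference system be $\dot x=Ax+Bu$, with $m=1$ and $n\ge3$. Suppose that the constant pair $(A,B)$ is controllable and that $A$ has real spectrum.*

*At every target not reachable at time $T$, and for every smooth family of linear problems, the conclusions of Theorem 1 hold with exponent $1/\lfloor n/2\rfloor$ for the control and $1/(n-2)$ for the switching points. For every such $A,B$ and every $a,T$, there is an unreachable target near which neither exponent can be raised, even if only $b$ varies.*

*Proof.* For $w\ne0$, the function $w^T\gamma(t)=w^Te^{(T-t)A}B$ is a nonzero exponential polynomial with real exponents. By the classical Rolle argument, it has at most $n-1$ real zeros, counted with multiplicity. It follows that vectors $\gamma^{(l)}(\tau_i)$, $l<\nu_i$, at distinct points $\tau_i$ are independent whenever $\sum_i\nu_i\le n$.

For an unreachable target, $p^0(T)\ne0$, so $\sum_s\kappa_s\le n-1$. Thus Theorem 1 applies with $\kappa=n-1$, and $\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$.

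For sharpness, choose $w\ne0$ orthogonal to $\gamma(0),\dots,\gamma^{(n-2)}(0)$. Put $u^0=-\operatorname{sign}(w^T\gamma)$ and $b=x^0(T)-w$. Then $u^0$ is optimal with positive cost, so $b$ is unreachable. The only zero of $\sigma^0$ is $t=0$, and its order is $n-1$. Theorem 2(a) and (b) apply with only $b$ varying. ■

For the control exponent, the zero in this construction may equally be placed at an interior point. Within the class of Corollary 2, Lipschitz stability therefore holds at all unreachable targets in dimension three, and it fails at some unreachable target for every system of higher dimension.
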